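\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\HH}{\mathcal{H}}

\title{Ideal MDL Attains the Bayesian Error Bound\\ up to Logarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ideal MDL selects the hypothesis $H$ that minimizes $K(H)-\log H(x)$, where
$K$ is prefix Kolmogorov complexity and $x$ is the data sample. We prove that
it learns almost as fast as a Bayesian mixture. Take any effectively enumerated
model class and any source in its closure, computable or not. The expected
squared Hellinger error accumulated over the first $N$ sample sizes, while the
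two-part code has redundancy at most $r$, is $O((r+1)\log N(\log\log N)^2)$.
The model cost carries no extra weight. For general codes the statement is
false. It follows that ideal MDL estimates smooth densities at nearly the
minimax rate, on average over sample sizes, and that on every binary source the
single best recursive measure obeys Solomonoff's error bound up to logarithmic
factors. We also prove that ideal MDL is consistent at almost all sample sizes
for every density of finite entropy. The Bayesian posterior under the same prior
is not: for almost every two-bin histogram it gives a fixed positive weight, at
all large sample sizes, to hypotheses that are nearly singular to the truth.

Keywords: MDL, Bayes's rule, Kolmogorov complexity, resolvability,
density estimation, prediction, overfitting
\end{abstract}

\section{Introduction}

Compressing data well is supposed to be a way of learning from them.
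Vit\'anyi and Li \cite{VL00} gave this belief an ideal form, in which
descriptions are measured by Kolmogorov complexity. They argued that it is sound
for typical data, both in hypothesis identification and in prediction, and they
suggested that the minimum description length (MDL) principle resists
overfitting better than Bayesian inference does. Their analysis of
identification compares code lengths. It does not bound the distance between the
selected hypothesis and the source. Here we prove such bounds, for every
reference machine and without assuming that the source is computable.

{\bf Ideal MDL}
We use the form of the principle that \cite{VL00} derives from Bayes's rule with
the universal prior: given data $x$, minimize
\begin{equation}\label{eq.mdl}
K(H)-\log H(x).
\end{equation}
The {\em redundancy} is the amount by which this minimum exceeds the code length
$-\log\mu(x)$ under the true source $\mu$. The total error of a Bayesian mixture
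is at most its expected redundancy. Our main result, Theorem~\ref{th.main},
gives the corresponding bound for the single hypothesis selected by
(\ref{eq.mdl}). Over the first $N$ sample sizes, each bit of redundancy costs
$O(\log N(\log\log N)^2)$ in expected total error. The source need not be
independent or stationary.

{\bf The role of Kolmogorov complexity}
No such bound holds for arbitrary codes, as examples of the following kind show
\cite{PH05}. For $0\le i\le N$ let $H_i$ be concentrated on $1^i000\ldots$, give
all $H_i$ the code length $\lceil\log(N+1)\rceil$, and let the source be $H_N$.
After $1^n$, with $n<N$, the hypothesis $H_n$ is optimal and predicts wrongly.
The redundancy has order $\log N$ and the total error has order $N$.
Kolmogorov complexity prevents this. We show that the hypotheses which are right
while many equally good rivals are wrong can be covered by a short enumerable
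list. A place on that list is a shorter description than the rivals have.

{\bf Hypothesis identification}
For independent data the bound says that ideal MDL converges at the rate of the
index of resolvability, up to logarithmic factors and on average over sample
sizes (Corollary~\ref{cor.dens}). A second argument removes the logarithms when
only consistency is wanted. For every density of finite entropy, the expected
error tends to zero along a set of sample sizes of density one
(Theorem~\ref{th.cons}).

{\bf Bayesianism}
The hypothesis selected by (\ref{eq.mdl}) is the mode of the posterior under the
prior $2^{-K(H)}$. We show that the posterior itself overfits at {\em all} large
sample sizes, under a condition that almost every member of an ordinary
parametric family such as the two-bin histograms satisfies
(Theorem~\ref{th.bayes}). This gives an exact sense in which the comparison
suggested in \cite{VL00} is correct.

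{\bf Prediction}
Solomonoff \cite{So78} predicts with the universal semimeasure $\M$, a mixture
over all programs. We show that for every binary source, predicting with the one
recursive measure that gives the shortest two-part code satisfies his error
bound up to logarithmic factors (Theorem~\ref{th.pred}).

{\bf Comparison with Related Work}
Barron and Cover \cite{BC91} introduced the index of resolvability and proved
convergence rates for independent data. They need code lengths $l(H)$ with
$\sum_H2^{-\alpha l(H)}<\infty$ for some $\alpha<1$. This fails for $K$, and is
usually arranged by multiplying the model cost by some $\lambda>1$, at the price
of no longer selecting the shortest code. Zhang \cite{Zh06} gave finite-sample
bounds for $\lambda>1$. He showed that for $\lambda=1$ and an arbitrary code
there is weak convergence, but no Hellinger rate in terms of resolvability
alone. Resolvability bounds on path space are studied in \cite{path}.

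For prediction of dependent data, Poland and Hutter \cite{PH05} bound the total
error by $O(2^{K(\mu)})$. Li, Mao, Teng, and Yang \cite{LMTY26} extend this to
approximate minimizers, and Milovanov \cite{Mi24} treats individual random
sequences with a larger multiplier. These results have an infinite horizon, but
they require the source to belong to the countable class. Hutter \cite{Hu06}
showed that prediction by the shortest {\em one-part} code can fail on stochastic
sources. For deterministic computable sources he obtained a bound cubic in the
complexity. Vereshchagin and Vit\'anyi \cite{VV04} proved that short two-part
codes give models of nearly least randomness deficiency.

Several of our tools are borrowed. Lemma~\ref{lem.dis} applies Solomonoff's
chain-rule argument from a stopping time. The greedy enumerations descend from
Feinstein's maximal codes \cite{Fe54} and from the principle in
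\cite{GTV01,VV04} that many good descriptions imply a shorter one. The
inequalities (\ref{eq.markov}) are of the kind used in \cite{BC91}. The
overfitting hypotheses in Theorem~\ref{th.bayes} adapt the counterexample of
Barron, Schervish, and Wasserman \cite{BSW99}, where the prior is built for the
purpose.

\section{Ideal MDL}\label{sect.ideal}

Logarithms are binary, and $[P]$ is 1 if $P$ holds and 0 otherwise.
The standard facts that we use are collected in the appendices.

Let $Z$ be a finite set with counting measure, or $[0,1)$ with Lebesgue measure.
Null sets are ignored. We write $\int_{<N}$ for $\sum_{n=0}^{N-1}\int_{Z^n}$.
A {\em source} $\mu$ gives a probability density $\mu(x)$ on each $Z^n$, with
$\int\mu(xz)\,dz=\mu(x)$. If $\mu(x)>0$, its {\em prediction} after $x$ is the
density $\mu_x(z)=\mu(xz)/\mu(x)$. The first $n$ outcomes are
$X^n=X_1\ldots X_n$. We compare densities by the squared Hellinger distance
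\[ d(p,q)=\int(\sqrt p-\sqrt q)^2\le2 . \]
A {\em step function} on $Z^n$ has nonnegative rational values and, if
$Z=[0,1)$, depends on finitely many binary digits of its arguments.

\begin{definition}
A {\em model class} is a sequence $\HH=(H_1,H_2,\ldots)$ of sources such that
$H_i$ on $Z^n$ is a step function whose table is computable from $i$ and $n$.
We put $K(H_i)=K(i)$. A source is in the {\em closure} of $\HH$ if on every $Z^N$
it is an $L^1$ limit of members of $\HH$.
\end{definition}

For example, the closure of the hidden Markov models with rational parameters
contains those with real parameters. The classes of all recursive densities and
all recursive measures are not enumerable. We reduce them to model classes in
Sections~\ref{sect.ident} and~\ref{sect.pred}.

\begin{definition}
Put $V(x)=\max_H2^{-K(H)}H(x)$, so that $-\log V(x)$ is the minimum of
(\ref{eq.mdl}). For an integer $s\ge0$, call $H$ {\em $s$-optimal} for $x$ if
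$2^{-K(H)}H(x)\ge2^{-s}V(x)$. The {\em redundancy} and the {\em error} at $x$,
relative to a source $\mu$, are
\[ R(x)=\log\frac{\mu(x)}{V(x)},\qquad
   e_s(x)=\max\{d(H_x,\mu_x): H\mbox{ is $s$-optimal for }x\}. \]
\end{definition}

These maxima exist. Indeed, $\sum_H2^{-K(H)}H(x)$ is finite almost everywhere,
and for $\mu$ in the closure $V(x)>0$ wherever $\mu(x)>0$. The error $e_s$ covers
every rule that comes within $s$ bits of the shortest code, however it breaks
ties.

\subsection{Disagreement among Hypotheses}

Consider any countable family of sources with weights $w(H)\ge0$ of finite sum
$W$. For $0<u\le2$ put
\[ B_u(x)=\sup\bigl\{\min(w(G)G(x),\,w(H)H(x)): d(G_x,H_x)\ge u\bigr\}, \]
where $G,H$ range over members that are positive at $x$, and $\sup\emptyset=0$.
Thus $B_u(x)$ is large if two hypotheses both explain $x$ well and yet predict
differently. It can only increase when weights are raised.

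\begin{lemma}\label{lem.dis}
For $N\ge4$,
\[ \int_{<N}\int_0^2B_u(x)\,du\,dx\le4W\log N . \]
\end{lemma}

\begin{proof}
Let $\xi=\sum_Hw(H)H$ and $\xi_x(z)=\xi(xz)/\xi(x)$. Call $H$ {\em heavy} at $x$
if $w(H)H(x)\ge\xi(x)/N$. Since $\sqrt d$ is a metric, of two predictions at
distance at least $u$ one is at distance at least $u/4$ from $\xi_x$. Hence
\[ B_u(x)\le\frac{\xi(x)}N+\sum_{H\ \rm heavy}w(H)H(x)\,[4d(H_x,\xi_x)\ge u]. \]
The first term contributes $2W$ to the double integral. The second contributes
at most
\[ 4\sum_Hw(H)\,\E_H\sum_{\tau\le n<N}d(H_{X^n},\xi_{X^n}), \]
where the data are drawn from $H$ and $\tau$ is the first time at which $H$ is
heavy. Condition on $\tau<N$ and $X^\tau=x$. For every continuation $y$,
\[ \frac{\xi(xy)}{\xi(x)}\ge\frac{w(H)H(x)}{\xi(x)}\cdot\frac{H(xy)}{H(x)}
   \ge\frac1N\cdot\frac{H(xy)}{H(x)} . \]
By (\ref{eq.chain}), applied to these conditional sources, the conditional
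expectation of the inner sum is at most $\ln N$. Finally,
$2+4\ln N\le4\log N$ for $N\ge4$.
\end{proof}

\subsection{The Error Bound}

Write $L(N)=\log N\,(\log\log N)^2$.

\begin{theorem}\label{th.main}
For every model class $\HH$ there is a constant $c$, depending only on $\HH$ and
the reference machine, such that the following holds for all $N\ge4$, all
$s\ge0$, and all sources $\mu$ in the closure of $\HH$.

{\rm (i)} For every real $r$,
\[ \E_\mu\sum_{n<N}e_s(X^n)\,[r-1<R(X^n)\le r]\le c\,4^sL(N). \]

{\rm (ii)} For every $r\ge0$,
\[ \E_\mu\sum_{n<N}e_s(X^n)\,[R(X^n)\le r]\le c\,4^s(r+1)L(N). \]
\end{theorem}

\begin{proof}
(i) Let $k=\lceil\log\log N\rceil$. Raising $N$ to $2^{2^k}$ can only increase
the left-hand side, and changes $L(N)$ by a bounded factor. So assume
$N=2^{2^k}$. For an integer $b\ge0$, to be chosen later, put
\[ \Lambda=2^{s+3},\qquad\Theta=2^{b+4}\Lambda\log N . \]
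Given weights $w$ on $\HH$, a hypothesis $H$, and $v=2^{-j}$ with $j$ any
integer, define
\begin{align*}
V_w(x)&=\max_Gw(G)G(x),\\
e_w(x,H)&=\max\{d(G_x,H_x): w(G)G(x)\ge2^{-s}V_w(x)\},\\
T_w(H,v)&=\int_{<N}H(x)\,e_w(x,H)\,
   \bigl[\tfrac18vH(x)<V_w(x)<\tfrac12vH(x)\bigr]\,dx .
\end{align*}
If $H$ is the source, $T_w(H,v)$ is the error made on those samples where $H$
would narrowly win if it had weight $v$.

We run the following process, which depends only on $k,s,b$. It keeps a bonus
$a(H)$ for each hypothesis, initially 0. At stage $t$ it uses the weights
\[ w(H)=\max(2^{-K_t(H)},a(H)), \]
where $K_t$ is the approximation of $K$ from Appendix~\ref{app.A}. It examines
one pair $(H,v)$, in such an order that every pair is examined infinitely often.
If $T_w(H,v)>\Theta$, it {\em promotes} the pair by setting $a(H):=v$.

Only finitely many weights are nonzero at each stage, so $T_w(H,v)$ is an
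explicit algebraic number and the test is decidable. At a promotion
$V_w(x)<vH(x)$ for some $x$, so $v>w(H)$. Hence weights never decrease.

\begin{claim}\label{cl.budget}
The sum of $v$ over all promotions is at most $2^{-b}$.
\end{claim}

\begin{proof}
With $B_u$ computed from the current weights, put
\[ \Phi=\int_{<N}\int_0^2\min(V_w(x),\Lambda B_u(x))\,du\,dx . \]
The integrand is nonnegative and never decreases. Consider a promotion of
$(H,v)$, a sample $x$ with $vH(x)/8<V_w(x)<vH(x)/2$, and $0<u\le e_w(x,H)$.
Before the promotion the integrand is less than $vH(x)/2$. There is a $G$ with
$d(G_x,H_x)\ge u$ and
\[ w(G)G(x)\ge2^{-s}V_w(x)>vH(x)/\Lambda . \]
After the promotion $V_w(x)\ge vH(x)$, and the pair $G,H$ shows that
$B_u(x)\ge vH(x)/\Lambda$. So the integrand is then at least $vH(x)$. Therefore
$\Phi$ grows by at least $\frac12vT_w(H,v)>\frac12v\Theta$.

Let $A$ be the sum of $v$ over the promotions made so far. The total weight is at
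most $1+A$. By Lemma~\ref{lem.dis},
\[ \tfrac12A\Theta\le\Phi\le4\Lambda(1+A)\log N . \]
Thus $A\le2^{-b-1}(1+A)$, which gives $A\le2^{-b}$.
\end{proof}

\begin{claim}\label{cl.final}
There is a constant $c_0$ such that, for $b=K(k,s)+c_0$ and the weights
$w^*(H)=2^{-K(H)}$, every pair satisfies $T_{w^*}(H,v)\le\Theta$.
\end{claim}

\begin{proof}
Let $a(H)$ now denote the limit of the bonus. The function $2^ba(H)$ is enumerable
uniformly in $k,s,b$, and has sum at most 1 by Claim~\ref{cl.budget}. By the
coding theorem (\ref{eq.coding}),
\[ w^*(H)\ge2^{\,b-K(k,s,b)-O(1)}a(H). \]
For our $b$ we have $K(k,s,b)\le K(k,s)+2\log c_0+O(1)$. So a large enough $c_0$
gives $a(H)\le w^*(H)$ for all $H$.

It follows that each weight $w(H)$ stays at most $w^*(H)$ and eventually equals
it. For almost every $x$, therefore, $V_w(x)=V(x)$ at all late stages, and each
$s$-optimal hypothesis takes part in the maximum $e_w(x,H)$ at all late stages.
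Suppose $T_{w^*}(H,v)>\Theta$. By Fatou's lemma $T_w(H,v)>\Theta$ at all late
stages, so $(H,v)$ is promoted. Then $w^*(H)\ge v$, so $V\ge vH$ everywhere and
$T_{w^*}(H,v)=0$. This is a contradiction.
\end{proof}

For this $b$ we have $2^b=O(k^22^s)$, and so $\Theta=O(4^sL(N))$.

It remains to pass from members of $\HH$ to $\mu$. Choose $H^{(i)}\in\HH$ whose
$L^1$ distances from $\mu$ on $Z^N$ have a finite sum. For $n<N$ and almost every
$x\in Z^n$ we then have $\int|H^{(i)}(xz)-\mu(xz)|\,dz\to0$. Hence
$H^{(i)}(x)\to\mu(x)$, and $d(H^{(i)}_x,\mu_x)\to0$ if $\mu(x)>0$. The
inequalities in the definition of $T$ are strict, so Claim~\ref{cl.final} and
Fatou's lemma give
\[ \int_{<N}\mu(x)\,e_s(x)\,[j+1<R(x)<j+3]\,dx\le\Theta \]
for every integer $j$. Taking $j+1=\lfloor r-1\rfloor$ proves (i).

(ii) Apply Lemma~\ref{lem.dis} to $\HH$ with the weights $w^*$, together with
$\mu$ with weight 1. If $R(x)\le0$ and $u\le e_s(x)$, then
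$B_u(x)\ge2^{-s}\mu(x)$. So the samples with $R\le0$ contribute at most
$2^{s+3}\log N$. Add (i) for the levels $1,2,\ldots,\lceil r\rceil$.
\end{proof}

The redundancy is controlled by the {\em resolvability}
\[ \rho_N=1+\inf_{H\in\HH}\{K(H)+D_N(\mu\|H)\}, \]
where $D_N$ is the Kullback--Leibler divergence on $Z^N$. By (\ref{eq.chain}),
the Bayesian mixture with prior $2^{-K(H)}$ has expected total error at most
$\rho_N$.

\begin{corollary}\label{cor.res}
In the setting of Theorem~\ref{th.main}, for $0<\delta<1$, with probability at
least $1-\delta$,
\[ \sum_{n<N}e_s(X^n)=O\bigl(4^s\delta^{-2}\rho_NL(N)\bigr). \]
The constant depends only on $\HH$ and the reference machine.
\end{corollary}

\begin{proof}
Choose $H$ with $K(H)+D_N(\mu\|H)\le\rho_N$. We have
$R(x)\le K(H)+\log(\mu(x)/H(x))$. By Lemma~\ref{lem.max} in
Appendix~\ref{app.B}, $\E\max_{n<N}R(X^n)^+\le7\rho_N$. So the redundancy exceeds
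$r=14\rho_N/\delta$ at some time before $N$ with probability at most $\delta/2$.
Apply Markov's inequality to Theorem~\ref{th.main}(ii) with this $r$.
\end{proof}

\section{Hypothesis Identification}\label{sect.ident}

In this section $X_1,X_2,\ldots$ are independent with density $p$ on $Z=[0,1)$.
A hypothesis is a density $H$, and $H(x)=\prod_iH(x_i)$ for a sample $x$. Its
prediction is $H$ itself, so the error measures how well $p$ has been identified.

\begin{definition}
A density $H$ is {\em recursive} if some program, given $m\ge1$, outputs a step
density $H^{[m]}$ with $H\le(1+1/m)H^{[m]}$. Its complexity $K(H)$ is the least
prefix complexity of such a program, and $H^{[m]}$ will refer to a program that
attains it.
\end{definition}

Step densities and computable continuous densities are recursive. From the
definition,
\begin{equation}\label{eq.approx}
d(H,H^{[m]})\le\|H-H^{[m]}\|_1\le\frac2m,\qquad
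H^{[m]}(x)\ge\frac{H(x)}3\quad(x\in Z^n,\ n\le m).
\end{equation}
In particular a program determines its density, so $\sum_H2^{-K(H)}\le1$. For a
step density $G$, write $\bar K(G)$ for the prefix complexity of its table. Then
$K(G)\le\bar K(G)+O(1)$.

Throughout the section $V(x)$ is the maximum of $2^{-K(H)}H(x)$ over all recursive
densities, and $\hat H_n$ attains it for $x=X^n$. This is the minimum complexity
estimator of \cite{BC91}, with Kolmogorov complexity as the code length and
multiplier one.

\subsection{Rates of Convergence}

\begin{corollary}\label{cor.dens}
Let $p$ be any density, and let
$\rho_N=1+\inf_H\{K(H)+N\,D(p\|H)\}$, with $H$ ranging over the recursive
densities. For $N\ge4$ and $0<\delta<1$, with probability at least $1-\delta$,
\[ \sum_{n<N}d(\hat H_n,p)=O(\delta^{-2}\rho_N\log^2N). \]
The constant depends only on the reference machine.
\end{corollary}

\begin{proof}
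The step densities form a model class, with complexity $\bar K$, whose closure
contains $p$. Let $k=\lceil\log\log N\rceil$ and $m=2^{2^k}\ge N$. For every
recursive $H$ we have $\bar K(H^{[m]})\le K(H)+2\log k+O(1)$. By
(\ref{eq.approx}), $\hat H_n^{[m]}$ is $s$-optimal among the step densities for
$n<N$, with $s=2\log k+O(1)$. Hence $d(\hat H_n,p)\le2e_s(X^n)+4/N$.
Since $D(p\|H^{[m]})\le D(p\|H)+\log(1+1/m)$, the resolvability of the class of
step densities is at most $\rho_N+2\log k+O(1)$. Apply Corollary~\ref{cor.res}.
Any fixed power of $k$ is $O(\log N)$.
\end{proof}

\begin{example}[Smooth Densities]
Let $p$ be bounded away from zero and H\"older smooth of order $\beta>0$. A
piecewise polynomial density with $m\le N$ pieces and coefficients of $O(\log N)$
bits has $K(H)=O(m\log N)$ and can achieve $D(p\|H)=O(m^{-2\beta})$. Take $m$
near $N^{1/(2\beta+1)}$. Then, in probability,
\[ \frac1N\sum_{n<N}d(\hat H_n,p)=O\bigl(N^{-2\beta/(2\beta+1)}\log^3N\bigr). \]
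Apart from the logarithms this is the minimax rate \cite{YB99}. The estimator is
not told $\beta$, or even that $p$ is smooth.
\end{example}

\subsection{Consistency at Almost All Sample Sizes}

Say that $p$ has {\em finite entropy} if $\int p\log p<\infty$. Then
$\rho_N=o(N)$, but $\rho_N/N$ may tend to zero too slowly for
Corollary~\ref{cor.dens} to be of use. Consistency holds nevertheless.

\begin{theorem}\label{th.cons}
For every density $p$ of finite entropy,
\[ \frac1N\sum_{n=1}^N\E\,d(\hat H_n,p)\to0 . \]
Equivalently, $\E\,d(\hat H_n,p)\to0$ along a set of sample sizes of density one.
\end{theorem}

The proof compares hypotheses with codes that must describe the sample size as
well as the data. Call a function $g\ge0$ on $\bigcup_nZ^n$ a {\em sample code}
if $\sum_n\int_{Z^n}g<\infty$ and $g$ is the limit of a computable increasing
sequence of step functions $g_t$, each of which vanishes on all but finitely many
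$Z^n$. Lemma~\ref{lem.simple} shows that simple hypotheses beat every sample code
at almost all sample sizes. We then show that if wrong hypotheses won often, some
sample code would not be beaten.

Fix $p$ of finite entropy. Almost surely, for all large $n$ and all recursive
$H$, the ratios $y_i=H(X_i)/p(X_i)$ satisfy
\begin{equation}\label{eq.markov}
\begin{gathered}
\prod_{i\le n}y_i\le n^22^{K(H)},\qquad
\prod_{i\le n}\sqrt{y_i}\le n^22^{K(H)}\Bigl(1-\frac{d(H,p)}2\Bigr)^n,\\
\prod_{i\le n}\frac{1+y_i}2\le n^22^{K(H)} .
\end{gathered}
\end{equation}
Indeed, by Markov's inequality each of these fails with probability at most
$n^{-2}2^{-K(H)}$, and this is summable over $n$ and $H$.

For a rational $\gamma>0$ and $x\in Z^n$ put
\[ S(x)=\max\{2^{-K(H)}H(x): K(H)\le\gamma n\}, \]
with $S(x)=0$ if there is no such $H$. There are positive step densities $f$ with
$D(p\|f)$ arbitrarily small (Appendix~\ref{app.B}). The law of large numbers for
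these $f$, and the first inequality of (\ref{eq.markov}), give
\begin{equation}\label{eq.small}
\frac1n\log\frac{p(X^n)}{S(X^n)}\to0\quad\mbox{almost surely}.
\end{equation}

\begin{lemma}\label{lem.simple}
For every sample code $g$, rational $\gamma>0$, and integer $C\ge1$,
\[ \frac1N\sum_{n=1}^N\Pr\{S(X^n)\le C\,g(X^n)\}\to0 . \]
\end{lemma}

\begin{proof}
Let $I$ be an integer upper bound for $\sum_n\int5Cg$, and put
$\Theta=2^{b+1}I$. We enumerate a list of pairs $(G,j)$, where $G$ is a step
density and $j$ an integer. For $x\in Z^n$, let $A(x)$ be the maximum of
$2^{-j}G(x)$ over the pairs listed so far with $j\le\gamma n$, or 0 if there are
none. Every pair is examined infinitely often, and it is listed at stage $t$ if
\[ \sum_{n\ge j/\gamma}\int_{Z^n}G(x)\,[2A(x)<2^{-j}G(x)<5Cg_t(x)]\,dx>\Theta . \]
Listing it increases $\sum_n\int\min(A,5Cg)$ by at least $2^{-j-1}\Theta$. This
sum never exceeds $I$, so the listed pairs have $\sum2^{-j}\le2^{-b}$. By
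(\ref{eq.coding}) they satisfy $K(G)\le j-b+K(b)+O(1)$, where the constant does
not depend on $b$. Fix $b$ so large that $K(G)\le j$ for all listed pairs. Then
$A\le S$ at all stages.

Now every pair satisfies
\begin{equation}\label{eq.fein}
\sum_{n\ge j/\gamma}\int_{Z^n}G(x)\,[2S(x)<2^{-j}G(x)<5Cg(x)]\,dx\le\Theta .
\end{equation}
Otherwise it would pass the test at all late stages and be listed. Then
$S(x)\ge2^{-j}G(x)$ for $n\ge j/\gamma$, and the left-hand side would be 0.
Letting $G$ tend to $p$ almost everywhere, we obtain (\ref{eq.fein}) for $G=p$ by
Fatou's lemma.

If $S(X^n)>0$, let $j_n$ be the integer with
$2S(X^n)<2^{-j_n}p(X^n)\le4S(X^n)$. Otherwise put $j_n=\infty$. By
(\ref{eq.small}), $j_n/n\to0$ almost surely. If $S(X^n)\le Cg(X^n)$ and
$j_n\le\gamma n$, then $X^n$ is counted in (\ref{eq.fein}) for $G=p$ and $j=j_n$.
So for every $0<\gamma'<\gamma$,
\[ \sum_{n=1}^N\Pr\{S(X^n)\le Cg(X^n)\}
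   \le\sum_{n=1}^N\Pr\{|j_n|>\gamma'n\}+(2\gamma'N+1)\Theta . \]
Divide by $N$, let $N\to\infty$, and then let $\gamma'\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.cons}]
Let $\epsilon$ be the reciprocal of a positive integer, and put
$\kappa=\epsilon^2/2$. By Appendix~\ref{app.B} there is a positive step density
$f$ with
\[ d(f,p)\le\epsilon,\qquad\int p\log^+(p/f)\le\epsilon\kappa/2 . \]
Let $\mathcal F$ be the decidable set of step densities $G$ with
$d(G,f)\ge\epsilon$, and put
\[ U(x)=\max_{G\in\mathcal F}2^{-\bar K(G)}G(x). \]
For a sample $x\in Z^n$ with prefixes $x^l$, define $u_0=1$,
$u_l=U(x^l)/f(x^l)$ for $l\ge1$, and
\[ \tilde u_m=\max_{0\le l\le m}2^{-\kappa(m-l)}u_l,\qquad
   t_n=\min_{0\le m\le n}2^{\epsilon(n-m)}\tilde u_m,\qquad
   g(x)=t_nf(x). \]
Thus $\tilde u$ fills the gaps between the peaks of $u$, and $t$ is the largest
sequence below $\tilde u$ that grows by a factor of at most $2^\epsilon$ per step.

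\begin{claim}\label{cl.code}
The function $g$ is a sample code.
\end{claim}

\begin{proof}
It is a continuous increasing function of the $u_l$, which can be approximated
from below. We must bound its integral. Given $n$, choose $l\le n$ with
$\tilde u_n=2^{-\kappa(n-l)}u_l$. Then $u_l=\tilde u_l\ge t_l$. With
$\alpha=\kappa/(2\kappa+2\epsilon)<1/2$,
\[ t_n\le\min\bigl(2^{-\kappa(n-l)}u_l,\;2^{\epsilon(n-l)}t_l\bigr)
   \le2^{-\kappa(n-l)/2}\,u_l\,(t_l/u_l)^\alpha . \]
For $G\in\mathcal F$ put $Y_l=\bigl(g(X^l)/(2^{-\bar K(G)}G(X^l))\bigr)^\alpha$,
where the data are drawn from $G$. Sum the last bound over the possible $l$ and
over the possible $G$ attaining $U(x^l)$, and integrate out
$x_{l+1},\ldots,x_n$. This gives
\[ \sum_n\int_{Z^n}g\le\frac1{1-2^{-\kappa/2}}
   \Bigl(1+\sum_{G\in\mathcal F}2^{-\bar K(G)}\,
   \E_G\sum_{l\ge1}Y_l\,[Y_l\le1]\Bigr). \]
We have $g(xz)\le2^\epsilon f(z)g(x)$. By Jensen's inequality,
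$\E_G(f/G)^\alpha\le(\int\sqrt{fG})^{2\alpha}\le(1-\epsilon/2)^{2\alpha}$. Hence
\[ \E_G(Y_{l+1}\mid X^l)\le\beta Y_l,\qquad
   \beta=\bigl(2^\epsilon(1-\epsilon/2)^2\bigr)^\alpha<1 . \]
Summing from the first time at which $Y_l\le1$, we find
$\E_G\sum_lY_l[Y_l\le1]\le1/(1-\beta)$. Kraft's inequality finishes the proof.
\end{proof}

Let $q$ be the first hypothesis, in a fixed order, that attains $S(X^n)$. Call
$n$ {\em steady} if
\[ \sum_{i=l+1}^n\log^+\frac{q(X_i)}{f(X_i)}\le\kappa(n-l)
   \qquad\mbox{for all }0\le l<n . \]

\begin{claim}\label{cl.steady}
If $\gamma$ is small enough, then
$\limsup_n\Pr\{n\mbox{ is not steady}\}\le\epsilon$.
\end{claim}

\begin{proof}
Use the third inequality of (\ref{eq.markov}) for $H=q$, and the identity
$(1+y)/2=\sqrt y\,\cosh(\frac12\ln y)$. By (\ref{eq.small}),
$\prod_iy_i\ge2^{-o(n)}$. Since $\log\cosh$ is even and convex,
\[ \log\cosh\Bigl(\frac1{2n}\sum_{i\le n}|\ln y_i|\Bigr)\le\gamma+o(1)
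   \quad\mbox{almost surely}. \]
For small $\gamma$ the average of $|\log y_i|$ is therefore eventually at most
$\epsilon\kappa/2$. By the choice of $f$ and the law of large numbers, the average
$a_n$ of $\log^+(q(X_i)/f(X_i))$ over $i\le n$ satisfies
$\limsup a_n\le\epsilon\kappa$ almost surely.

The hypothesis $q$ depends only on the unordered sample. Given that sample, the
order is uniformly random, so the averages over the last $n,n-1,\ldots,1$ points
form a nonnegative martingale starting at $a_n$. By Doob's maximal inequality,
$\Pr\{n\mbox{ is not steady}\}\le\E\min(1,a_n/\kappa)$. The claim follows.
\end{proof}

Fix such a $\gamma$. Almost surely the following holds for all large $n$ with
$d(\hat H_n,p)\ge9\epsilon$. By (\ref{eq.small}),
$\hat H_n(X^n)\ge S(X^n)\ge2^{-o(n)}p(X^n)$, so the second inequality of
(\ref{eq.markov}) forces $K(\hat H_n)\ge\log n$. Put $m=2^{K(\hat H_n)}$ and
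$G=\hat H_n^{[m]}$. Then $\bar K(G)\le K(\hat H_n)+O(1)$. By (\ref{eq.approx}) and
the triangle inequality for $\sqrt d$ we have $G\in\mathcal F$, and
$G(X^n)\ge\hat H_n(X^n)/3$. Hence, for a constant $0<c_1\le1$, such $n$ belong to
\[ J=\{n\ge1: U(X^n)\ge c_1V(X^n)\}. \]

Call $n\in J$ {\em crowded} if $(n-j,n]$ contains at least $\epsilon j$ elements
of $J$ for every $1\le j\le n$. At most $\epsilon N$ elements of $J\cap[1,N]$ are
not crowded. To see this, take the largest of them, remove an interval $(n-j,n]$
that contains fewer than $\epsilon j$ elements of $J$, and continue to the left of
it. The removed intervals are disjoint and contain all these elements.

\begin{claim}\label{cl.crowded}
If $n$ is crowded and steady, then $g(X^n)\ge c_1S(X^n)/2$.
\end{claim}

\begin{proof}
Put $\sigma=S(X^n)/f(X^n)$. For $l\le n$ in $J\cup\{0\}$, steadiness gives
\[ u_l\ge c_12^{-K(q)}q(X^l)/f(X^l)\ge c_1\sigma\,2^{-\kappa(n-l)} . \]
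Let $0\le m\le n$ and $j=(n-m+1)/\epsilon$. There is an $l\le m$ in $J\cup\{0\}$
with $n-l<j$. Indeed, if $j\le n$ then $(n-j,n]$ contains at least $n-m+1$
elements of $J$, and if $j>n$ we take $l=0$. Therefore
\[ 2^{\epsilon(n-m)}\tilde u_m\ge c_1\sigma\,2^{\epsilon(n-m)-2\kappa j}
   =c_1\sigma\,2^{-\epsilon}. \]
Minimize over $m$.
\end{proof}

So each element of $J$ is not crowded, or is not steady, or satisfies
$S(X^n)\le(2/c_1)g(X^n)$. By Claims~\ref{cl.code} and~\ref{cl.steady} and
Lemma~\ref{lem.simple}, the expected size of $J\cap[1,N]$ is at most
$(2\epsilon+o(1))N$. Since $d\le2$, the average in the theorem has upper limit at
most $13\epsilon$. As $\epsilon$ is arbitrarily small, the theorem is proved.
\end{proof}

\subsection{Ideal MDL and Bayesianism}

Bayes's rule with the universal prior gives the posterior
\[ \Pi_n(H)=\frac{2^{-K(H)}H(X^n)}{\sum_G2^{-K(G)}G(X^n)} \]
on the recursive densities. Let $\mathcal T_b$ consist of those that vanish
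outside a set of measure $2^{-b}$. For every density $p$, the members of
$\mathcal T_b$ become singular to $p$ as $b$ grows:
$\inf_{H\in\mathcal T_b}d(H,p)\to2$.

\begin{theorem}\label{th.bayes}
There is a constant $c>0$ with the following property. Let $p$ be a density, and
suppose that the first $m$ binary digits of $\theta=\int_0^{1/2}p$ have complexity
at least $m/2$ for all large $m$. Then almost surely, for all large $n$ and all
$b\ge1$,
\[ \Pi_n(\mathcal T_b)\ge c/b^2 . \]
\end{theorem}

\begin{proof}
We first show that the hypotheses with $K(H)\le\frac1{10}\log n$ have posterior
weight tending to zero. For such an $H$ and large $n$, the number $\int_0^{1/2}H$
differs from $\theta$ by more than $4n^{-1/4}$. Otherwise the first
$\lfloor\frac14\log n\rfloor$ digits of $\theta$ could be described in
$\frac1{10}\log n+O(\log\log n)$ bits. Almost surely, for large $n$, the fraction
$a$ of sample points in $[0,\frac12)$ lies in $(0,1)$ and is within $n^{-1/4}$ of
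$\theta$.

We may assume $H(X^n)>0$. Rescale $H^{[n]}$ on each half of $[0,1)$ so that the
left half gets mass $a$. This changes its mass by at least $n^{-1/4}$. The
resulting step density has complexity $O(\log n)$, and by Pinsker's inequality
its likelihood is at least $\exp(2\sqrt n)H(X^n)/3$. So
$\Pi_n(H)\le n^{O(1)}\exp(-2\sqrt n)$. There are only $O(n^{1/10})$ such $H$.

Next we match every other hypothesis by members of $\mathcal T_b$. Let $F$ be the
field with $Q=2^b$ elements. For every description of a program, of length $k$
say, run the program on $m=2^{10k}$. Suppose that it outputs a step density $G$.
Take the $2mb$ binary digits of $z$ that follow those on which $G$ depends, and
read them as a vector $y(z)\in F^{2m}$. For each nonzero $v\in F^{2m}$ put
\[ G_v(z)=Q\,G(z)\,[\langle v,y(z)\rangle=0]. \]
This is a step density in $\mathcal T_b$. Give it the weight $2^{-k}Q^{-2m}$.
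These weights are enumerable given $b$ and have sum at most 1. By
(\ref{eq.coding}), the prior of each step density is $\Omega(b^{-2})$ times the
total weight it receives.

Let $K(H)=k>\frac1{10}\log n$, so that $n\le m$, and let $G=H^{[m]}$. At least
$Q^{2m-n}-1$ nonzero vectors $v$ are orthogonal to all of
$y(X_1),\ldots,y(X_n)$. Hence
\[ \sum_v2^{-k}Q^{-2m}G_v(X^n)\ge2^{-k}(1-Q^{n-2m})\,G(X^n)
   \ge\tfrac16\,2^{-K(H)}H(X^n). \]
Sum over these $H$, which have posterior weight $1-o(1)$.
\end{proof}

\begin{example}[A Two-Bin Histogram]
Let $p$ equal $2\theta$ on $[0,\frac12)$ and $2-2\theta$ on $[\frac12,1)$, where
$\theta$ is Martin-L\"of random. Almost every $\theta$ is such. Here
$\rho_N=O(\log N)$. By Corollary~\ref{cor.dens}, the number of $n<N$ at which ideal
MDL is off by more than a given constant is $O(\log^3N)$ in probability. By
Theorem~\ref{th.bayes}, a hypothesis drawn from the posterior is nearly singular
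to $p$ with probability bounded away from zero, at every large $n$.
\end{example}

\begin{remark}
The overfitting hypotheses have large posterior weight only together. Their
errors cancel in the posterior mean, which obeys (\ref{eq.chain}). So
Theorem~\ref{th.bayes} is about Bayesian identification of a hypothesis and does
not count against Bayesian prediction.
\end{remark}

\section{Prediction by the Shortest Two-Part Code}\label{sect.pred}

Let $Z=\{0,1\}$. For a recursive measure $\nu$, let $K(\nu)$ be the least prefix
complexity of a program that computes $\nu$ to any requested precision. After
seeing $x$, select a recursive $\nu$ that minimizes $K(\nu)-\log\nu(x)$, and
predict the next bit by $\hat\nu_x=\nu_x$. For comparison, prediction by the
normalized universal semimeasure has expected total error at most
$D_N(\mu\|\M)\ln2$, by (\ref{eq.chain}).

\begin{theorem}\label{th.pred}
There is a constant $c$ such that for every binary source $\mu$ and all $N\ge4$,
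\[ \E_\mu\sum_{n<N}d(\hat\nu_{X^n},\mu_{X^n})
   \le c\,\bigl(D_N(\mu\|\M)+\log N\bigr)\log^2N . \]
\end{theorem}

\begin{proof}
Let $\HH$ consist of the rational distributions on the sets $\{0,1\}^m$, each
continued by fair coin flips. This is a model class whose closure contains every
binary source. Below, $R$ and $e_s$ refer to $\HH$.

Put $k=\lceil\log\log N\rceil$ and $m=2^{2^k}$. Let $\nu$ be selected for a sample
$x$ of length less than $N$. Compute $\nu$ on $\{0,1\}^m$ from above to within
$2^{-4m}$, and normalize. This gives an $H\in\HH$ with
$K(H)\le K(\nu)+2\log k+O(1)$ and $H(x)\ge\nu(x)/2$, whose $L^1$ distance from
$\nu$ on $\{0,1\}^m$ is $O(2^{-3m})$. Members of $\HH$ are recursive, so $H$ is
$s$-optimal with $s=2\log k+O(1)$. Since $\nu$ does at least as well as the fair
coin, $\nu(x)=\Omega(2^{-N})$. Hence $d(H_x,\nu_x)=O(2^{-2N})$, and
\[ d(\hat\nu_x,\mu_x)\le2e_s(x)+O(2^{-2N}). \]

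For an integer $r\ge1$, let $\pi_r$ be the probability that $R(X^n)>r-1$ for some
$n<N$. If $\pi_r>0$, let $\mu'$ be $\mu$ conditioned on this event. If $x$ has
length less than $N$ and $r-1<R(x)\le r$, then every continuation of $x$ lies in
the event. So $\mu'(x)=\mu(x)/\pi_r$, $\mu'_x=\mu_x$, and the redundancy at $x$
relative to $\mu'$ is $R(x)-\log\pi_r$. Theorem~\ref{th.main}(i), applied to
$\mu'$ at the level $r-\log\pi_r$, gives
\[ \E_\mu\sum_{n<N}e_s(X^n)\,[r-1<R(X^n)\le r]=O(\pi_r4^sL(N)). \]
Sum over $r\ge1$, and add Theorem~\ref{th.main}(ii) with $r=0$. We obtain
\[ \E_\mu\sum_{n<N}e_s(X^n)
   =O\Bigl(4^sL(N)\bigl(1+\E_\mu\max_{n<N}R(X^n)^+\bigr)\Bigr). \]

Some member of $\HH$ gives $x$ probability one and has complexity $K(x)+O(1)$.
This is at most $-\log\M(x)+O(\log N)$, by (\ref{eq.coding}) applied to $\M$ on
the strings of each length. Thus $R(x)\le\log(\mu(x)/\M(x))+O(\log N)$. By
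Lemma~\ref{lem.max} the expected maximum is at most $2D_N(\mu\|\M)+O(\log N)$.
Finally, $4^sL(N)=O(\log^2N)$.
\end{proof}

\begin{example}
Since $\M$ dominates every recursive measure $\xi$, we have
$D_N(\mu\|\M)\le D_N(\mu\|\xi)+K(\xi)+O(1)$. So Theorem~\ref{th.pred} turns every
redundancy bound for a computable universal predictor into an error bound for
ideal MDL. For a Markov chain of finite order with arbitrary real parameters,
$D_N(\mu\|\M)=O(\log N)$, and the expected total error is $O(\log^3N)$.
\end{example}

\section{Conclusion}

When hypotheses are described in the shortest effective way, the shortest
two-part code needs no extra penalty. Summed over sample sizes, its error obeys
the Bayesian bound up to logarithmic factors, in identification and in
prediction. At almost all sample sizes it finds every density of finite entropy,
including densities on which the posterior never concentrates. These guarantees
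concern totals and make no claim about a particular sample size. Their constants
depend on the reference machine, and we have not tried to optimize the
logarithmic factors.

\appendix
\section{Appendix: Kolmogorov Complexity}\label{app.A}

For proofs see \cite{LV}. The prefix complexity $K(y)$ of a finite object is the
length of a shortest description of $y$ on a fixed universal prefix machine. It
satisfies Kraft's inequality $\sum_y2^{-K(y)}\le1$. Up to additive constants,
\[ K(y,z)\le K(y)+K(z),\qquad K(y,K(y))\le K(y),\qquad
   K(n)\le2\log n\quad(n\ge1), \]
and partial recursive maps do not increase $K$.

Let $K_t(y)$ be the length of a shortest description of $y$ that has at most $t$
bits and halts within $t$ steps, or $\infty$ if there is none. It is computable,
nonincreasing in $t$, and eventually equal to $K(y)$.

A function is {\em enumerable} if it can be computably approximated from below.
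We use Levin's coding theorem in the following form. If $a_z(y)\ge0$ is enumerable
uniformly in $z$, and $\sum_ya_z(y)\le1$ for every $z$, then there is a constant
$c>0$ such that for all $y$ and $z$,
\begin{equation}\label{eq.coding}
2^{-K(y)}\ge c\,2^{-K(z)}a_z(y).
\end{equation}

A {\em semimeasure} $\nu$ has value at most 1 on the empty sample and satisfies
$\int\nu(xz)\,dz\le\nu(x)$. The universal semimeasure $\M$ on binary strings is
enumerable and dominates every enumerable semimeasure up to a constant factor.

\section{Appendix: Divergences}\label{app.B}

Put $D(p\|q)=\int p\log(p/q)$ and
$D_N(\mu\|\nu)=\E_\mu\log(\mu(X^N)/\nu(X^N))$. We use the standard relations
\[ \int\sqrt{pq}=1-\frac{d(p,q)}2,\qquad d(p,q)\le\|p-q\|_1,\qquad
   d(p,q)\le D(p\|q)\ln2, \]
and Pinsker's inequality $\|p-q\|_1^2\le2D(p\|q)\ln2$. With the chain rule for
$D$ they give, for any two sources,
\begin{equation}\label{eq.chain}
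\E_\mu\sum_{n<N}d(\mu_{X^n},\nu_{X^n})\le D_N(\mu\|\nu)\ln2 .
\end{equation}

Let $p$ have finite entropy, and let $p_k$ be its average over dyadic intervals of
length $2^{-k}$. Then $D(p\|p_k)=\int p\log p-\int p_k\log p_k$. This tends to zero
by Fatou's lemma, since $p_k\to p$ almost everywhere and $t\log t$ is bounded
below. For every $\delta>0$ there is a positive step density $f\ge(1-\delta)p_k$.
So $D(p\|f)$ can be made arbitrarily small. The same then holds for $d(p,f)$ and
for $\int p\log^+(p/f)$, which is at most $D(p\|f)+\|p-f\|_1/\ln2$.

The following maximal inequality is of a standard kind.

\begin{lemma}\label{lem.max}
Let $\mu$ be a source, $\nu$ a semimeasure, and
$\ell_n=\log(\mu(X^n)/\nu(X^n))$. Then
$\E_\mu\max_{n\le N}\ell_n^+\le2D_N(\mu\|\nu)+5$.
\end{lemma}

\begin{proof}
The sequence $2^{-\ell_n}$ is a supermartingale under $\mu$. Apply Markov's
inequality from the first time at which $\ell_n>t$. This gives
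$\Pr\{\max_n\ell_n>t\}\le2\Pr\{\ell_N>t-1\}$. Integrating over $t\ge0$ bounds the
expected maximum by $2+2\E\ell_N^+$. Also $\Pr\{\ell_N<-t\}\le2^{-t}$, so
$\E\ell_N^+\le D_N(\mu\|\nu)+1/\ln2$.
\end{proof}

\end{document}
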